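# THE COST OF ABSORBING SIDE CONSTRAINTS INTO GENERALIZED NETWORKS BY EXACT REFORMULATION

Claude

*Autonomous unpublished manuscript*

A method that exploits a generalized network (GN) inside a linear program (LP) pays for every row and column left outside the network. We ask how many of these can be eliminated if the LP may be replaced by any other LP, with new variables and arbitrary real data, whose feasible region maps affinely onto the original one. Three lower bounds are proved.

For the simplex in $n$ variables cut by $r\le n^{1-\varepsilon}$ random homogeneous Gaussian equations, with high probability, absorbing $k$ equations into a GN takes $n^{\Theta(k)}$ variables. Dantzig–Wolfe enumeration is therefore optimal up to a constant factor in the exponent. The three-index assignment LP of order $q$ is a network with $q$ side rows, and every reformulation with $2^{o(q)}$ variables and $O(q)$ side columns retains at least $(1-o(1))q$ side rows. Finally, for any prescribed numbers of side rows and side columns, there are explicit problems for which lowering their total by one requires size exponential in a parameter in which the original size is polynomial.

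"You may drive out Nature with a pitchfork, yet she will hurry back."
Horace (ca. 20 B.C.)

*Key words:* Linear Programming, Generalized Networks, Side Constraints, Extended Formulations, Lower Bounds

## 1. Introduction

A matrix is a *generalized network* (GN) matrix if none of its columns has more than two nonzero entries. LPs with such matrices admit specialized simplex codes and a strongly polynomial algorithm [4]. Many other LPs become GN after some rows and columns are set aside, and factorization methods work best when these are few.

Brown, McBride and Wood [3] showed that finding a largest GN submatrix is NP-hard, and gave heuristics that come close to it on practical models. Their search is confined to the matrix that the modeler wrote down. A different model of the same problem might leave far less outside the network. We study the best that can be done over all exact models.

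A *reformulation* of a polytope $P$ consists of a polyhedron $Q$, given by

$$
\begin{aligned}
Nx+Bt&=b,\\
Dx+Et&=d,\\
x\in\mathbb R^m_+,\quad t&\in\mathbb R^\kappa,
\end{aligned}\tag{1}
$$

with $N$ a GN matrix, and an affine map $\pi$ such that $\pi(Q)=P$. It has three parameters:

- the *size* $m$;
- the number $\rho$ of *side rows*, which are the rows of $(D,E)$;
- the number $\kappa$ of *side columns*, which are the columns of $t$.

We call $(\rho,\kappa)$ its *type*. The data are arbitrary real numbers and need not be efficiently computable. One reformulation must serve all objective functions.

Form (1) covers the usual modeling devices, with $m$ at most proportional to the number of variables and inequalities. Inequalities and bounds on $t$ need only slack columns, and free network variables can be split. A capacity $x_e\le c$ becomes a row $x_e+\bar x_e=c$, after which $c-\bar x_e$ replaces $x_e$ in one of its other GN rows. A perturbation $(N+BD)x=b$ of rank $s$ has type $(s,s)$, on putting $t=Dx$.

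Earlier work on hidden networks allows row operations and scaling; see Bixby and Cunningham [2] and Musitelli [10]. Lower bounds that allow new variables began with Yannakakis [14]. The general bounds of [6, 11] cannot help here, because our polytopes are already described by small LPs. Bounds for restricted formulations include those of Kaibel and Walter [9] for simple polytopes.

The closest work is that of Fiorini and Pashkovich [7]. They proved exponential lower bounds for uncapacitated single-source, single-sink flow formulations, in particular of the assignment polytope, and asked for bounds that allow capacities. Our bounds allow capacities, gains, side rows and side columns together. We know of no published superpolynomial bound for a small LP in this model.

We prove the following, without complexity assumptions. Here $c$ and $C$ are positive absolute constants.

**Generic problems.** Let $H$ be an $r\times n$ Gaussian matrix, $n\ge C(r+\kappa)$, and $P=\{p\ge0: Hp=0,\ \mathbf 1p=1\}$. With probability $1-e^{-\Omega(n)}$, for all $1\le k\le r$, type $(r-k,\kappa)$ requires
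$$m\ge\Big(\frac{n}{C(r+\kappa)}\Big)^{k/36}.$$
Size $\binom n{k+1}$ suffices.

**Three-index assignment.** For this LP of order $q\ge2$ and $1\le k\le q$, type $(q-k,\kappa)$ requires
$$\log m\ge \frac{c\,k^3}{(k+\kappa)^2}.$$
The usual model has type $(q,0)$. Thus ordinary row selection leaves an asymptotically minimum number of side rows among all subexponential reformulations with $O(q)$ side columns.

**An exact hierarchy.** For all $\rho_0,\kappa_0,q$, there is a pure network problem of type $(\rho_0,\kappa_0)$ and size $(\rho_0+\kappa_0)(q^2+1)$ for which $\rho+\kappa<\rho_0+\kappa_0$ forces $m\ge2^{\Omega(q)}$.

Section 2 isolates the property of GN matrices behind these results. Section 3 treats generic problems, and Section 4 treats the two explicit families.

## 2. Elimination

Write $|y|$ for the number of nonzero entries of a vector $y$, and $|y|_J$ for the number in a coordinate set $J$. Column $e$ of a matrix $Y$ is $Y_e$. Given $Y$, we say that a vector $x$ is *carried by* a set $X$ if $\operatorname{supp}Y_e\subseteq X$ whenever $x_e\ne0$. For $P\subseteq\mathbb R^n_+$, let $P_X$ be the face consisting of the points supported in $X$.

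We first replace $\pi$ by a nonnegative matrix, using the duality argument of [14].

**Lemma 1.** *Let $P\subseteq\mathbb R^n_+$ be a polytope on which each coordinate has minimum zero, and let (1) be a reformulation. Delete the variables $x_e$ that vanish throughout $Q$. There is a matrix $Y\ge0$ with $\pi(x,t)=Yx$ on $Q$. In particular, $m\ge\dim P$. If $Hp$ is constant on $P$, then:*

(a) *$Nx=0$ and $Dx=0$ imply $HYx=0$. Hence $\dim HY(\ker N)\le\rho$.*

(b) *If $\dim P_X>\kappa$, some $x\in\ker N$ carried by $X$ satisfies $Yx\ne0$ and $HYx=0$.*

**Proof.** The minimum of $\pi_i$ over $Q$ is zero. By LP duality, $\pi_i$ agrees on $Q$ with a nonnegative combination of the variables $x_e$. These combinations are the rows of $Y$.

After the deletion, $Q$ has a point with $x>0$. One can move from this point in any direction $(x,0)$ with $Nx=0$ and $Dx=0$. This proves the first assertion of (a). The second follows because $D$ has $\rho$ rows.

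For (b), lift $\kappa+2$ affinely independent points of $P_X$ to $Q$. By nonnegativity, the $x$-parts of the lifts are carried by $X$. Subtract one lift from the others. Some nontrivial combination of the $\kappa+1$ differences has zero $t$-part, and its $x$-part has the required properties. □

Call two columns of $N$ adjacent if they have nonzeros in a common row. This divides the support of a vector into *components*. If $Nx=0$, the restriction of $x$ to each component is also in $\ker N$.

A *derivation* of $x$ is a sequence of vectors supported in $\operatorname{supp}x$ and ending in $x$, in which each term is a unit vector or a linear combination of at most two earlier terms. Terms of the second kind are *derived*.

**Lemma 2.** *Let $N$ be GN, let $x\in\ker N$ have connected support, and let $u$ be any row met by that support. Then $x$ has a derivation in which, for each derived term $z$, the vector $Nz$ is supported on $u$ and at most one other row.*

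**Proof.** Connect the rows met by $\operatorname{supp}x$ with a spanning tree of its columns, rooted at $u$. Let $\mathbf e_e$ be the unit vector of column $e$. Put $z_u=0$. If tree column $e$ joins row $v$ to its parent $v'$, derive
$$z_v=(\mathbf e_e-N_{v'e}z_{v'})/N_{ve}.$$
Then $Nz_v$ equals 1 in row $v$ and vanishes outside $\{u,v\}$.

For each $e\in\operatorname{supp}x$, derive $f_e=\mathbf e_e-\sum_vN_{ve}z_v$ in at most two steps. Each step removes one row other than $u$ from the image under $N$, so both steps are permitted, and $Nf_e$ is supported on $u$. Finally,
$$\sum_ex_ef_e=x-\sum_v(Nx)_vz_v=x,$$
and this sum can be accumulated one term at a time. □

A component that meets no row is a single zero column and has a trivial derivation.

We now stop a derivation when its image first becomes large. Stopping a path at an intermediate support size is the method of [7], and a similar device is used for derivations in proof complexity [1]. Lemma 2 makes the argument independent of signs, supplies and gains.

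**Lemma 3.** *Let $N$ be GN with $m\ge1$ columns, let $Y$ have $m$ columns, and put $L=Y(\ker N)$. There are at most $2m^2$ subspaces $L_\alpha\supseteq L$, each of dimension at most $\dim L+2$, with the following property. For any $X$, $J$ and $w\ge0$, if some $x\in\ker N$ carried by $X$ has $|Yx|_J>w$, then $X$ contains the support of either*

(a) *a column $Y_e$ with $|Y_e|_J>w$, or*

(b) *a vector $y$ in some $L_\alpha$ with $w<|y|_J\le2w$.*

**Proof.** By deleting or adding zero rows, assume that $N$ has $2m$ rows. For each pair $\alpha$ of rows, let
$$L_\alpha=\{Yz:\operatorname{supp}Nz\subseteq\alpha\}.$$
These spaces contain $L$ and satisfy the dimension bound.

Derive the restriction of $x$ to each component by Lemma 2, and then add the restrictions one at a time. Consider the first term $z$ with $|Yz|_J>w$. If it is a unit vector, (a) holds. Otherwise $y=Yz$ satisfies (b). □

The spaces $L_\alpha$ do not depend on $X$. We can therefore choose $X$ at random after the reformulation has been fixed.

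## 3. Generic problems

For an $r\times n$ matrix $H$ with $r\ge1$, let
$$P(H)=\{p\in\mathbb R^n_+:Hp=0,\ \mathbf 1p=1\}.$$
We use two conditions on $H$.

(G) For each $0\le\sigma<r$, there are no $2\sigma+1$ linearly independent vectors, each with at most $(r-\sigma)/2$ nonzeros, whose images under $H$ span at most $\sigma$ dimensions.

(B) Every open half-space bounded by a hyperplane through the origin contains at least $n/4$ columns of $H$.

We also use the following consequence of the theorem of Vapnik and Chervonenkis [13]. There are absolute constants $c_0>0$ and $C_0\ge3$, with $C_0$ an integer, such that $\ell\ge C_0r$ independent samples from any distribution on $\mathbb R^r$ estimate the probabilities of all open half-spaces to within $1/10$, except with probability at most $e^{-c_0\ell}\le1/2$.

**Lemma 4.** *Condition (G) holds outside a set of matrices of measure zero. If $H$ has independent standard Gaussian entries and $n\ge C_0r$, then (G) and (B) hold with probability at least $1-e^{-c_0n}$.*

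**Proof.** We count dimensions, as Valiant did for matrix rigidity [12]. Fix $\sigma$, put $k=r-\sigma$, and fix the supports of the $2\sigma+1$ vectors. The vectors have at most $k(\sigma+\frac12)$ parameters.

For each independent tuple, the map taking $H$ to the matrix of images is a linear surjection onto the $r\times(2\sigma+1)$ matrices. Those of rank at most $\sigma$ have codimension $k(\sigma+1)$, which exceeds the number of parameters. The matrices violating (G) thus form a finite union of semialgebraic sets of dimension less than $rn$.

Condition (B) follows from the sampling theorem, since each half-space in question has Gaussian measure $1/2$. □

**Theorem 1.** *Let $H$ satisfy (G) and (B), let $1\le k\le r$, and let $n\ge C(r+\kappa)$, where $C=16C_0$. Every reformulation of $P(H)$ of type $(r-k,\kappa)$ has*
$$m\ge\Big(\frac{n}{C(r+\kappa)}\Big)^{k/36}.$$
*There is a reformulation of type $(r-k,0)$ with $m\le\binom n{k+1}$.*

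**Proof.** For the upper bound, use the Dantzig–Wolfe construction [5]. Let $H_1$ consist of $k$ rows of $H$, and express $p$ as a convex combination of the at most $\binom n{k+1}$ vertices of $P(H_1)$. The convexity row is GN, and the other $r-k$ equations become side rows.

For the lower bound, suppose that the columns indexed by a set $X$ meet every open half-space through the origin. They then have rank $r$ and, by the theorem of the alternative, a strictly positive linear dependence. Hence
$$\dim P(H)_X=|X|-r-1.\tag{2}$$
By (B), this applies to all the columns, and also to all but any one. So Lemma 1 applies and $m\ge n-r-1\ge n/2$. This proves the bound for $k<12$. Assume from now on that $w=\lfloor k/12\rfloor\ge1$.

*Step 1. Remove the sparse vectors of $L$.* Let $L=Y(\ker N)$. Lemma 1(a) gives $\dim HL\le r-k$. By (G), the vectors in $L$ with at most $k/2$ nonzeros span a space of dimension at most $2(r-k)$. Choose a set $Z$ of at most $2r$ coordinates on which restriction of this space is injective. Then
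$$y\in L,\quad y_Z=0,\quad |y|\le k/2\quad\Longrightarrow\quad y=0.\tag{3}$$

*Step 2. List the possible supports.* Fix $\alpha$, and consider the vectors $y\in L_\alpha$ with $y_Z=0$ and $|y|\le2w$. Any three of them have a nontrivial combination in $L$. That combination has at most $6w\le k/2$ nonzeros, so it vanishes by (3).

These vectors therefore span at most two dimensions and together use at most $4w$ coordinates. A nonzero member of their span either uses all those coordinates or is determined up to scale by one at which it vanishes. So there are at most $4w+1$ nonempty supports.

Collect the supports of size greater than $w$ obtained from all $\alpha$. Add the supports of size greater than $w$ of the columns of $Y$. The resulting list has at most $2m^2(4w+1)+m\le11wm^2$ members.

*Step 3. Choose a face.* Let $X$ be a uniformly random set of $\ell=C_0r+\kappa$ coordinates outside $Z$. Since $|Z|\le n/8$, each half-space in (B) contains at least one eighth of the columns outside $Z$. We may generate $X$ by taking $C_0r$ independent samples and completing them at random to an $\ell$-set. Thus (2) holds with probability at least $1/2$, and in that case $\dim P(H)_X>\kappa$.

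Lemma 1(b) then supplies $x\in\ker N$ carried by $X$ with $Yx\ne0$. By (3), $|Yx|>w$. By Lemma 3, $X$ contains a member of the list.

A fixed member lies in $X$ with probability at most $(2\ell/n)^{w+1}$. Consequently
$$22wm^2\ge\Big(\frac n{2\ell}\Big)^{w+1}\ge\Big(\frac n{C(r+\kappa)}\Big)^{k/12}.$$
Since $22w\le2r\le m$, the theorem follows. □

**Corollary 1.** *Fix $\varepsilon>0$. If $n$ is sufficiently large, $r+\kappa\le n^{1-\varepsilon}$, and $H$ satisfies (G) and (B), then for $1\le k\le r$ the least size of a reformulation of type $(r-k,\kappa)$ lies between $n^{\varepsilon k/72}$ and $n^{k+1}$.*

In this range a reformulation of polynomial size absorbs only a bounded number of equations, however many there are to choose from.

## 4. Explicit problems

### 4.1. Three-index assignment

The axial three-index assignment LP has feasible region
$$T_q=\Big\{p\in\mathbb R_+^{q\times q\times q}:\ \sum_{j,l}p_{ijl}=1\ \ \forall i,\quad\sum_{i,l}p_{ijl}=1\ \ \forall j,\quad\sum_{i,j}p_{ijl}=1\ \ \forall l\Big\}.$$
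Its matrix $H$ has three 1s in each column. Deleting one family of $q$ rows leaves a GN matrix.

We call the $3q$ rows *points*, in three classes, and the columns *triples*. A *matching* is a set of disjoint triples. The first task is to find a smaller assignment problem on which the side rows have almost no effect.

**Lemma 5.** *Let $M\subseteq\mathbb R^{3q}$ be a subspace of dimension at most $q-k$, where $k\ge1$. There is a matching $\mu$, leaving $\ell\ge k/2$ points of each class uncovered, with the following property. Every $v\in M$ that is constant on each triple of $\mu$ is constant on the set of uncovered points.*

**Proof.** Let $\Delta$ be the span of the columns $(i,i,i)$. The quotient $\mathbb R^{3q}/(M+\Delta)$ has dimension at least $q+k$. In it, the three unit vectors with index $i$ span a space $W_i$ of dimension at most two.

Choose a maximal set $I$ with $\dim\sum_{i\in I}W_i=2|I|$. Each remaining $W_i$ adds at most one dimension. Hence $q+k\le2|I|+(q-|I|)$, and $|I|\ge k$. Shrink $I$ to odd size $2j+1\in\{k-1,k\}$, and renumber so that $I=\{1,\dots,2j+1\}$. Put
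$$\mu=\{(i,i,i):i\notin I\}\cup\{(2a-1,2a,2a+1):1\le a\le j\}.$$
This is a matching, and $\ell=j+1\ge k/2$.

Let $v\in M$ be constant on each triple of $\mu$. Its class in the quotient is zero, and the indices outside $I$ contribute zero to that class. The sum of the $W_i$ with $i\in I$ is direct, and each has dimension two. Therefore $v$ takes a single value $v_i$ on the three points of each index $i\in I$. The remaining triples give $v_{2a-1}=v_{2a}=v_{2a+1}$, so all these values agree. □

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $q\ge2$ and $1\le k\le q$, every reformulation of $T_q$ of type $(q-k,\kappa)$ satisfies*
$$\log m\ge\frac{c\,k^3}{(k+\kappa)^2}.$$

**Proof.** Take $Y$, $L$ and $L_\alpha$ from Lemmas 1 and 3. Apply Lemma 5 to $M=HL$. Let $U$ be the set of $3\ell$ uncovered points and $J$ the set of triples inside $U$. Put
$$h=4+\lfloor\kappa/\ell\rfloor,\qquad w=\Big\lfloor\frac{\ell}{2(700h)^2}\Big\rfloor.$$
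Then $w+1=\Omega(k^3/(k+\kappa)^2)$, and $m\ge q^3-3q\ge2$. It suffices to prove $m^6\ge5^w$ when $w\ge1$. In that case $m\ge3\ell+1$.

*Step 1. List the possible supports.* Fix $\alpha$. Take the vectors of $HL_\alpha$ that are constant on each triple of $\mu$, and restrict them to $U$. By Lemma 5, the resulting space has dimension at most three.

The zero set of a vector in this space is determined by at most three of its members, namely a basis of the corresponding coordinate functionals. So the space has at most $(3\ell+1)^3$ supports. Let $\mathcal R$ consist of these supports for all $\alpha$. Then $|\mathcal R|\le2m^5$.

*Step 2. Choose a face.* Let $X'$ be the union of $h$ independent uniformly random perfect matchings of $U$, and let $X=\mu\cup X'$. Two of the matchings share a triple with probability at most $\binom h2/\ell<1/4$. If none do, their average is positive on $h\ell$ coordinates, and so
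$$\dim(T_q)_X\ge(h-3)\ell>\kappa.\tag{4}$$

A fixed set of $j\le\ell/2$ triples lies in $X'$ with probability at most $(4h/\ell^2)^j$. Indeed, there are $h^j$ ways to assign its triples to the matchings, and one matching contains $i$ prescribed triples with probability at most $(2/\ell)^{2i}$.

*Step 3. Count small configurations.* This is a first-moment count of the kind used for sparse parity-check matrices [8]. For $R\subseteq U$, call $F\subseteq J$ an *$R$-configuration* if it covers every point of $R$ and covers no other point exactly once.

Fix $R$ and $1\le j\le2w$. An $R$-configuration of $j$ triples covers at most $3j/2$ points outside $R$. There are at most $(2e\ell/j)^{3j/2}$ choices for those points. It covers at most $j$ points of each class, so there are then at most $\binom{j^3}{j}\le(ej^2)^j$ choices for its triples. The probability that $X'$ contains such a configuration is at most
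$$\Big(\frac{2e\ell}{j}\Big)^{3j/2}(ej^2)^j\Big(\frac{4h}{\ell^2}\Big)^j\le\big(140h\sqrt{j/\ell}\,\big)^j\le5^{-j}.\tag{5}$$
Since $\sum_{j\ge1}5^{-j}=1/4$, there is probability at least $1/2$ that (4) holds and $X'$ contains no nonempty $\emptyset$-configuration of at most $w$ triples.

*Step 4. Apply elimination.* Suppose that this event occurs. Lemma 1(b) gives $x\in\ker N$ carried by $X$, with $Yx\ne0$ and $HYx=0$. Each triple of $\mu$ is disjoint from the rest of $X$, so $Yx$ vanishes on $\mu$. Its support is a nonempty $\emptyset$-configuration, and hence $|Yx|_J>w$. One of the alternatives of Lemma 3 must hold.

Alternative (a) has probability at most $m(4h/\ell^2)^{w+1}\le m5^{-w}$.

In alternative (b), $Hy$ is constant on each triple of $\mu$, so its support $R$ in $U$ belongs to $\mathcal R$. The set $J\cap\operatorname{supp}y$ is then an $R$-configuration in $X'$, with more than $w$ and at most $2w$ triples. By (5), this has probability at most $2m^5\cdot5^{-w}/4$.

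It follows that $(m+m^5/2)5^{-w}\ge1/2$, and therefore $m^6\ge5^w$. □

**Corollary 2.** *Reformulations of $T_q$ without side columns have $\rho\ge q-O(\log m)$. Moreover, $\rho\ge(1-o(1))q$ in each of the following cases:*

(a) *$m=2^{o(q)}$ and $\kappa=O(q)$;*

(b) *$m=q^{O(1)}$ and $\kappa\le q^{3/2-\varepsilon}$ for a fixed $\varepsilon>0$.*

In particular, no exact model of subexponential size has a matrix that differs from a GN matrix by rank at most $(1-\varepsilon)q$.

### 4.2. An exact hierarchy

We next construct problems for which the total number of side rows and columns cannot be reduced at all without exponential growth. Put
$$a_j=q4^j-\sum_{l=1}^q4^l\qquad(1\le j\le q).$$
These integers have $O(q)$ bits and sum to zero. For a $q\times q$ array $y$, let $\beta(y)$ be its vector of row sums, and let $\gamma(y)=\sum_{i,j}a_jy_{ij}$. Define
$$
\begin{aligned}
\Gamma_q&=\{p\ge0:\ \beta(p)=\tau\mathbf 1\text{ for some }\tau\le1,\ \ \gamma(p)=0\},\\
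\Pi_q&=\{p\ge0:\ \text{all row and column sums equal some }\tau\le1\}.
\end{aligned}
$$

The polytope $\Gamma_q$ describes a flow through $q$ successive bundles of parallel arcs, with the single side row $\gamma(p)=0$. The polytope $\Pi_q$ describes a transportation network with the single side column $\tau$. Each has size $q^2+1$, including a slack for $\tau\le1$.

Both polytopes contain zero and every permutation matrix. Both lie in the kernel of the linear map
$$\varphi(y)=(\beta(y)+\mathbb R\mathbf 1,\ \gamma(y))\in(\mathbb R^q/\mathbb R\mathbf 1)\times\mathbb R.$$

**Lemma 6.** *Let $\beta\in\mathbb R^q$ have $j$ nonzeros, where $1\le j\le q/64$, and let $\gamma\in\mathbb R$. A uniformly random permutation $p$ satisfies $\sum_i\beta_ia_{p(i)}=\gamma$ with probability at most $2\cdot2^{-j/2}$.*

**Proof.** Give the indices $i\in\operatorname{supp}\beta$ distinct partners $i'$ outside the support, and put $d_i=\beta_i(a_{p(i)}-a_{p(i')})$. Reveal the pairs in turn. Call $i$ *new* if $|d_i|$ differs by a factor of at least two from every earlier magnitude.

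If $l=\max\{p(i),p(i')\}$, then $|d_i|$ lies between $\frac34q|\beta_i|4^l$ and $q|\beta_i|4^l$. Each earlier magnitude can therefore prevent $i$ from being new for at most two values of $l$. Conditional on the earlier pairs, $i$ fails to be new with probability at most $4j/(q-2j)\le1/8$. So at least half the indices fail with probability at most $2^j8^{-j/2}=2^{-j/2}$.

Exchanging $p(i)$ and $p(i')$ preserves both the distribution of $p$ and the set of new indices. It changes the sum by $-d_i$. Different sets of exchanges at new indices give different sums, because each new magnitude exceeds the total of the smaller new magnitudes. When more than $j/2$ indices are new, at most a fraction $2^{-j/2}$ of these sets of exchanges yield $\gamma$. □

**Lemma 7.** *Let $N$ be GN with $m$ columns, and let $Y$ map $\mathbb R^m$ linearly to the $q\times q$ arrays. Suppose that $\varphi Y$ vanishes on $\ker N$. Suppose also that every permutation matrix $p$ equals $Yx$ for some $x\in\ker N$ carried by $\operatorname{supp}p$. Then $m\ge\frac13 2^{w/4}$, where $w=\lfloor q/128\rfloor$.*

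**Proof.** Assume the contrary, so that $w\ge1$, and discard the zero rows of $N$. Since $\varphi Y$ vanishes on $\ker N$, there are vectors $g_u$, one for each row, such that
$$\varphi(Yz)=\sum_u(Nz)_ug_u\quad\text{for all }z.$$

For $g$ in the target space of $\varphi$, let $\omega(g)$ be the fewest nonzeros in a representative of its first component. This function is subadditive and unchanged by nonzero scaling. A representative with fewer than $q/2$ nonzeros is the unique sparsest one. In particular,
$$\omega(\varphi(y))=|y|\quad\text{if $y$ is supported on a permutation and }|y|<q/2.\tag{6}$$

Call a row $u$ *heavy* if $\omega(g_u)>4w$. For a heavy row $u$ and any row $v$, the span of $g_u,g_v$ contains at most one line whose nonzero vectors satisfy $w<\omega\le2w$. Two such lines would give $\omega(g_u)\le4w$. List all these lines. There are at most $4m^2$.

For each listed line, choose a generator $(\beta+\mathbb R\mathbf 1,\gamma)$ with $\beta$ sparsest. Choose a permutation $p$ such that

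(i) $\sum_i\beta_ia_{p(i)}\ne\gamma$ for every chosen generator, and

(ii) no column $Y_e$ with $|Y_e|>w$ is supported on $p$.

Such a permutation exists. By Lemma 6, a random one fails with probability at most
$$8m^22^{-w/2}+m(2/q)^{w+1}\le9m^22^{-w/2}<1.$$

Take $x\in\ker N$ carried by $\operatorname{supp}p$, with $Yx=p$. Let $x'$ be its restriction to a component. We claim that $|Yx'|\le8w$. By (ii), the images of the relevant unit vectors have at most $w$ nonzeros. This also settles the case of a zero column.

Suppose first that the component meets a heavy row $u$. Apply Lemma 2 with root $u$, and suppose that $z$ is the first term with $|Yz|>w$. Then $|Yz|\le2w$. By (6), $\varphi(Yz)$ spans a listed line. After scaling, the row sums of $Yz$ equal the chosen $\beta$, and $\gamma(Yz)=\gamma$. Since $Yz$ is supported on $p$, this contradicts (i). Hence $|Yx'|\le w$.

Suppose instead that the component meets no heavy row. Apply Lemma 2 with any root. Every derived term satisfies $\omega(\varphi(Yz))\le8w$. If the images of all earlier terms have at most $8w$ nonzeros, then $|Yz|\le16w<q/2$, and (6) gives $|Yz|\le8w$. The claim follows by induction.

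Now $\varphi(Yx')=0$, so all row sums of $Yx'$ are equal. This array is supported on $p$ and has fewer than $q$ nonzeros, so it is zero. Summing over the components gives $p=0$, a contradiction. □

**Theorem 3.** *Let $P$ be the product of $\rho_0$ copies of $\Gamma_q$ and $\kappa_0$ copies of $\Pi_q$. It has a pure network reformulation of type $(\rho_0,\kappa_0)$ and size $(\rho_0+\kappa_0)(q^2+1)$. Every reformulation of type $(\rho,\kappa)$ with $\rho+\kappa<\rho_0+\kappa_0$ has*
$$m\ge\tfrac13\,2^{\lfloor q/128\rfloor/4}.$$

**Proof.** The first assertion follows from the descriptions above. For the second, put $s=\rho_0+\kappa_0$ and take $Y$ from Lemma 1. For $0\le j\le s$, let $S_j$ be the set of columns of $Y$ that vanish on factors $j+1,\dots,s$. Define
$$K_j=\{(x,t):\operatorname{supp}x\subseteq S_j,\ Nx+Bt=0\},\qquad\psi(x,t)=(t,\,Dx+Et).$$
The spaces $\psi(K_0)\subseteq\dots\subseteq\psi(K_s)$ have dimension at most $\rho+\kappa<s$. Hence $\psi(K_{j-1})=\psi(K_j)$ for some $j$.

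Restrict $N$ to the columns in $S_j$. Let $Y'$ be the submatrix of $Y$ with those columns and with the rows of factor $j$. Its columns in $S_{j-1}$ are zero.

For each $(x,t)\in K_j$, choose $(x',t)\in K_{j-1}$ with the same value of $\psi$, and put $\hat x=x-x'$. Then
$$N\hat x=0,\qquad D\hat x=0,\qquad Y'\hat x=Y'x.$$
Taking $t=0$ and using Lemma 1(a), we find that $\varphi Y'$ vanishes on the kernel of the restricted $N$.

Next place a permutation matrix $p$ in factor $j$ and zero in the other factors. Lift this point and the origin to $Q$. By nonnegativity, the difference $(x,t)$ of the lifts belongs to $K_j$, and $x$ is carried by $\operatorname{supp}p$ with respect to $Y'$. The vector $\hat x$ is carried by the same set, lies in $\ker N$, and satisfies $Y'\hat x=p$.

Both hypotheses of Lemma 7 hold, and the bound follows. □

## 5. Conclusion

Extraction methods such as those of [3] accept the modeler's variables and constraints. For the problems studied here, rewriting the model gains little. A polynomial-size reformulation absorbs only boundedly many generic equations in the range of Corollary 1. Row selection is asymptotically optimal for three-index assignment under the conditions of Corollary 2. In Theorem 3, saving a single side row or column already has exponential cost.

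These bounds concern exact reformulations that serve all objectives. They do not cover approximate models, or models built for one cost vector. The exact exponent in Corollary 1 remains open. It is also open whether Theorem 3 holds for side rows with small coefficients.
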